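# When More Subjects Hurt: The Effective Sample Size of Neighborhood Selection for Matrix-variate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood selection for matrix-variate data estimates the row graph by pooling the $nq$ columns of $n$ observed $p\times q$ matrices as if they were independent. We ask how many independent observations these columns are worth when the column covariance is arbitrary. The answer depends on the degree of the node, because regression on $s$ true neighbors flattens the leading eigenvalues of the column covariance. We give a formula for the resulting effective sample size. Without any bound on the column spectrum, we prove upper and lower bounds on the detectable edge strength. These match up to constants when the degrees are comparable and the edge strengths are comparable. For repeated-block graphs we obtain the sharp constant. Two consequences follow. Graphs of large degree can be recovered when graphs of bounded degree cannot. Moreover, recovery is not monotone in the number of subjects. For an explicit graph of degree $d$ and columns with common correlation $\phi$, signed recovery succeeds for $n<d/(20\log p)$, fails for $d/(20\log p)<n<20\phi^2d\log p$, and succeeds again for larger $n$.

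**Keywords:** Gaussian graphical model; Kronecker product; nodewise regression; support recovery; effective sample size; sharp threshold.

## 1 Introduction

In many studies each subject contributes a matrix, such as a record of $p$ electrodes at $q$ time points. The matrix normal model describes such data by a row covariance $U$ and a column covariance $V$. The graph of $U^{-1}$ is often the target, and $V$ is a nuisance that need not be well conditioned. For example, a random baseline shared by all time points gives $V$ an eigenvalue of order $q$.

Penalized likelihood estimators for this model were studied by Leng and Tang (2012), Yin and Li (2012) and Zhou (2014). Shin, Lim and Park (2025) instead applied the neighborhood selection of Meinshausen and Bühlmann (2006) to the pooled columns, a method they call matrixNS. They proved exact recovery for bounded degrees, bounded eigenvalues of $U$ and $V$, $n\gtrsim\log p$ and $nq\gtrsim(\log p)^{3/2}$. They interpreted $nq$ as the effective sample size, and suggested low-rank column structure as a topic for further work. Kim and Park (2026) developed a joint version of these regressions.

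The usual correction for column dependence replaces $nq$ by

$$m_0=n\,(\operatorname{tr}V)^2/\operatorname{tr}(V^2).\tag{1}$$

This quantity underlies the analysis of Efron (2009), the rates of Zhou (2014) and the variance correction of Chen and Liu (2019). Guarantees free of condition numbers are known for the unpenalized likelihood estimator (Franks et al., 2026; He and Cheng, 2026), but they require $nq\gtrsim p$. For the lasso, Wainwright (2009) found the sharp recovery threshold with independent observations, and Chaabouni and Gamarnik (2026) treated heterogeneous noise. With dependent observations, Basu and Michailidis (2015) obtained error bounds under bounded spectral densities, and Mesforush and Parhi (2026) proved universality of the estimation error. To our knowledge, the recovery threshold for an arbitrary spectrum of dependence has not been determined.

We show that neither $nq$ nor $m_0$ is the effective sample size of matrixNS in general. A node of degree $s$ has an effective sample size $m(s)$ between the two. It can diverge while $m_0$ stays bounded, and it can decrease as $n$ grows.

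Section 2 defines $m(s)$, and Section 3 states the main results. Section 4 applies them to equicorrelated columns, and Section 5 discusses their scope. The proofs are in the Appendix.

Throughout, $L=\log p$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $p$, $q$, $V$ or the degrees. Limits are taken as $p\to\infty$.

## 2 Method

### 2.1 Neighborhood selection for matrix-variate data

Let $X^{(1)},\dots,X^{(n)}$ be independent with $\operatorname{vec}(X^{(i)})\sim N(0,V\otimes U)$. The coefficients in the regression of row $a$ on the other rows are $\theta^a_b=-(U^{-1})_{ab}/(U^{-1})_{aa}$. Their support is the neighborhood $\mathcal N(a)$, of size $s_a$.

Let $E$ be the edge set, and let $d_{\min}\ge1$ and $d_{\max}$ be the extreme degrees. Write $\theta_{\min}$ and $\bar\theta$ for the minimum and the average of the nonzero $|\theta^a_b|$. The matrix $V$ is any positive semidefinite matrix with $N:=n\operatorname{rank}(V)>d_{\max}$.

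MatrixNS computes

$$\hat\theta^a(\lambda)\in\operatorname*{argmin}_{\theta:\,\theta_a=0}\ \frac1{2nq}\sum_{i=1}^n\|X^{(i)}_a-(X^{(i)})^\top\theta\|^2+\lambda\|\theta\|_1,\tag{2}$$

where the factor $1/q$ only rescales $\lambda$. The supports $\widehat{\mathcal N}(a)$ are combined into $\hat E_{\rm AND}(\lambda)$ or $\hat E_{\rm OR}(\lambda)$.

We say that *signed recovery* holds at node $a$ if (2) has a unique solution and its sign pattern is that of $\theta^a$. Signed recovery at every node implies $\hat E_{\rm AND}=\hat E_{\rm OR}=E$.

### 2.2 A degree-dependent effective sample size

Let $w_1\ge\dots\ge w_N>0$ be the nonzero eigenvalues of $(I_n\otimes V)/(nq)$. Diagonalizing this matrix gives

$$\frac1{nq}\sum_{i=1}^nX^{(i)}(X^{(i)})^\top=Y^\top WY,\qquad W=\operatorname{diag}(w_1,\dots,w_N),\tag{3}$$

where $Y\in\mathbb R^{N\times p}$ has independent $N(0,U)$ rows. Thus (2) is a lasso with unequally weighted independent observations.

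For real $s\in(0,N)$, define $\kappa(s)>0$ by

$$\sum_{j=1}^Nh_j(s)=s,\qquad h_j(s)=\frac{w_j}{w_j+\kappa(s)}.\tag{4}$$

Put $D(s)=\sum_jh_j(s)^2$. The *effective sample size*, *noise level* and *penalty scale* at degree $s$ are

$$m(s)=\frac{s^2}{D(s)},\qquad \varepsilon(s)=\sqrt{\frac{\log p}{m(s)}}+\frac{h_1(s)\log p}{s},\qquad t(s)=s\,\kappa(s).\tag{5}$$

**Remark.**

1. The number $h_j(s)$ approximates the leverage of observation $j$ in a weighted regression on $s$ variables. A heavily weighted observation is fitted almost exactly, so its weighted residual stays moderate. In effect, the weights $w_j$ are replaced by the flatter weights $h_j(s)$.

2. By Lemma 1, $m(s)$ is nondecreasing from $m(0+)=m_0$ to $m(N-)=N$, and $\varepsilon(s)$ is nonincreasing. If $V=I_q$, then $m(s)=nq$ for all $s$.

3. Equation (4) is a familiar fixed point in random matrix theory. It appears for random projections (Dereziński et al., 2020), ridgeless regression (Hastie et al., 2022) and ridge regression with correlated samples (Atanasov et al., 2024). Our contribution is its role in support recovery.

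## 3 Theoretical results

Both assumptions concern $U$ only. For a node $a$, write $S=\mathcal N(a)$ and $z=\operatorname{sign}(\theta^a_S)$. For $b\notin S\cup\{a\}$, put $\mu_{ab}=U_{bS}U_{SS}^{-1}z$.

**Assumption 1 (Bounded eigenvalues).** The eigenvalues of $U$ lie in $[1/K,K]$ for a constant $K\ge1$.

**Assumption 2 (Incoherence).** For a constant $\alpha>0$, every node satisfies $\max_b|\mu_{ab}|\le1-\alpha$ and $\|U_{SS}^{-1}z\|_\infty\le K$.

The conditions of Shin, Lim and Park (2025) imply both assumptions, after enlarging $K$. Here the degrees may grow with $p$.

**Theorem 1 (Support recovery).** *Suppose Assumptions 1 and 2 hold. There is $C_1=C_1(K,\alpha)$ such that the following hold for $p\ge C_1$ and all $n,q,V$.*

*(i) Individual penalties. If*

$$C_1\varepsilon(s_a)\le\frac{\lambda}{t(s_a)}\le\frac1{C_1}\min_{b\in\mathcal N(a)}|\theta^a_b|,$$

*then signed recovery holds at node $a$ with probability at least $1-p^{-2}$.*

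*(ii) Common penalty. If*

$$C_1\varepsilon(d_{\min})\le\frac{\lambda}{t(d_{\min})}\le\frac{\theta_{\min}}{3C_1},$$

*then signed recovery holds at every node with probability at least $1-p^{-1}$.*

In the converse results, $\Lambda$ is any deterministic set of at most $p^K$ positive penalties. The conclusions hold simultaneously over $\Lambda$, so they cover every data-dependent choice from it.

**Theorem 2 (Necessity).** *Suppose Assumption 1 holds and $d_{\max}\le p/2$. Let $1\le s\le d_{\max}$ be an integer and let $\gamma>0$ be a constant. Suppose there are at least $p^\gamma$ pairwise nonadjacent nodes of degree at most $s$.*

*For each $\beta\in(0,1)$ there is $C_2=C_2(K,\gamma,\beta)$ such that the following holds for $p\ge C_2$ and all $n,q,V$. With probability at least $1-\beta$, every $\lambda\in\Lambda$ with $\hat E_{\rm OR}(\lambda)\subset E$ satisfies*

$$|\hat E_{\rm OR}(\lambda)|\le\beta\,p\,d_{\max}+C_2\,\frac{\bar\theta}{\varepsilon(s)}\,|E|.$$

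The next result shows that the formula for $m(s)$ is exact to first order. For $\ell\ge0$, let

$$\sigma_a^2=1/(U^{-1})_{aa},\qquad \tau_a(\ell)^2=\sigma_a^2+\ell^2z^\top U_{SS}^{-1}z.$$

To each ordered pair $(a,b)$ we attach a margin $M_{ab}$ and a variance $\nu_{ab}^2$:

$$\begin{aligned}
M_{ab}(\ell)&=|\theta^a_b|-\ell z_b(U_{SS}^{-1}z)_b,&\nu_{ab}^2&=(U_{SS}^{-1})_{bb},&&b\in S,\\
M_{ab}(\ell)&=\ell(1-|\mu_{ab}|),&\nu_{ab}^2&=U_{bb}-U_{bS}U_{SS}^{-1}U_{Sb},&&b\notin S\cup\{a\}.
\end{aligned}$$

For block-diagonal $U$, let $\chi_{ab}=1$ if $a,b$ are in the same block and $\chi_{ab}=2$ otherwise. Define $m^*$ as the infimum of those $m$ for which some $\ell>0$ satisfies

$$M_{ab}(\ell)\ge\nu_{ab}\,\tau_a(\ell)\sqrt{2\chi_{ab}L/m}\qquad\text{for all }a\ne b.\tag{6}$$

The number $m^*$ depends on $U$ alone.

**Theorem 3 (Sharp threshold).** *Let $U=I_{p/p_0}\otimes U_0$, where $U_0$ has order $p_0=p^{o(1)}$. Suppose Assumptions 1 and 2 hold, the graph is $d$-regular, $d/L^2\to\infty$, and $\theta_{\min}\ge1/(K\sqrt d)$. Then $m^*\asymp dL$, and for every fixed $\delta>0$ and all sequences $n,q,V$:*

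*(i) If $m(d)\ge(1+\delta)m^*$, some deterministic $\lambda$ gives signed recovery at every node with probability tending to one.*

*(ii) If $m(d)\le(1-\delta)m^*$, the probability that some $\lambda\in\Lambda$ gives signed recovery at every node tends to zero.*

Theorems 1 and 3 use the primal-dual witness construction of Wainwright (2009). Its usual first step is to show that the sample covariance of the true neighbors is close to its mean. This is false in our setting. Lemma 2 replaces that step by solving the witness equations directly. We separate the large weights from the others, a device borrowed from the analysis of benign overfitting (Bartlett et al., 2020).

The theorems have the following implications.

1. Suppose $d_{\max}\le\min(Cd_{\min},p^{1-\gamma})$ and $\bar\theta\le C\theta_{\min}$. There are at least $p/(d_{\max}+1)$ pairwise nonadjacent nodes, so Theorem 2 applies with $s=d_{\max}$. Also $\varepsilon(d_{\max})\asymp\varepsilon(d_{\min})$ by Lemma 1. Hence the critical edge strength for $\hat E_{\rm OR}$ has order $\varepsilon(d_{\min})$ for every $n$ and $V$. Far below this level, an estimate without false edges contains a vanishing fraction of the true ones.

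2. With a common penalty, the noise level is set by the *minimum* degree. Nodes of low degree are the least able to absorb large eigenvalues of $V$.

3. If $V$ has bounded condition number, then $\varepsilon(s)\le\varepsilon(0+)\lesssim\sqrt{L/(nq)}+L/(nq)$. This gives the rate of Shin, Lim and Park (2025) for every $n\ge1$.

4. Taking $V=I_q$ in Theorem 3 identifies $m^*$ as the critical number of independent observations. In this sense the pooled columns are worth $(1+o(1))\,m(d)$ independent ones.

## 4 Equicorrelated columns

Fix $\phi\in(0,1)$ and let

$$V=(1-\phi)I_q+\phi\,\mathbf 1\mathbf 1^\top,\qquad q/(dL)\to\infty.\tag{7}$$

Here $m_0\sim n/\phi^2$, which suggests that about $\phi^2m^*$ subjects are needed. This is only one of two transitions.

### 4.1 Results - number of subjects

**Corollary 1.** *Let $U$ be as in Theorem 3 and $V$ as in (7). Put $n_-=d^2/m^*$ and $n_+=\phi^2m^*$, and fix $\delta>0$.*

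*(i) If $1\le n\le(1-\delta)n_-$ or $n\ge(1+\delta)n_+$, the conclusion of Theorem 3(i) holds.*

*(ii) If $(1+\delta)n_-\le n\le(1-\delta)n_+$, the conclusion of Theorem 3(ii) holds.*

*(iii) If $n/n_-\to\infty$ and $n/n_+\to0$, the estimates $\hat E_{\rm OR}(\lambda)$, $\lambda\in\Lambda$, that have no false edges contain uniformly $o_P(|E|)$ edges.*

For an explicit example, let $d\equiv1\pmod4$ be prime. There is a symmetric matrix $P$ of order $d+1$ with zero diagonal, off-diagonal entries $\pm1$, and $P^2=dI$ (Paley, 1933). Fix $\rho\in(0,1)$ and set

$$U_0=I+\rho P/\sqrt d,\qquad U_0^{-1}=(I-\rho P/\sqrt d)/\sigma^2,\qquad\sigma^2=1-\rho^2.\tag{8}$$

The graph is a union of cliques, with $|\theta^a_b|=\rho/\sqrt d$ and $\mu_{ab}=0$. The identity $P^2=dI$ gives $U_{SS}z=z$, so both assumptions hold. On edges, $\nu_{ab}^2=(1-\rho^2/d)/\sigma^2$.

With $\ell=x/\sqrt d$, condition (6) requires $0<x<\rho$ and, up to a factor $1+o(1)$,

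$$\frac m{dL}\ge(\sigma^2+x^2)\max\Big\{\frac4{x^2},\frac2{\sigma^2(\rho-x)^2}\Big\}.$$

The first branch decreases in $x$ and the second increases. They meet at $x=2\sigma\rho/(2\sigma+\sqrt2)$, so

$$m^*\sim\big\{4+(2\sigma+\sqrt2)^2/\rho^2\big\}\,d\log p.$$

For $\rho^2=1/2$ the constant is $20$. To first order, signed recovery then fails exactly in the window

$$\frac d{20\log p}<n<20\,\phi^2\,d\log p.$$

The reason is that each subject adds one large weight in (3). A regression on $d$ neighbors can absorb a few of these weights, and many of them average out. In the window, neither mechanism is strong enough.

### 4.2 Results - degrees and tuning procedures

Shin, Lim and Park (2025) found in simulations that a common penalty performs about as well as individual penalties. Strong column dependence can separate the two.

**Corollary 2.** *Let $V$ be as in (7), where $d/L^2\to\infty$ and $d=p^{o(1)}$.*

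*(i) Let $n=1$. The graph built from (8) is recovered at a suitable penalty with probability tending to one. In contrast, for any graph of bounded degree satisfying Assumption 1, the conclusion of Corollary 1(iii) holds.*

*(ii) Let $U$ consist of blocks (8) and of $2\times2$ blocks with unit variances and correlation $1/2$, each kind covering at least $p/3$ nodes. Suppose $L\ll n\ll d/L$. Suitable individual penalties give signed recovery at every node with probability tending to one. For common penalties, the conclusion of Corollary 1(iii) holds.*

## 5 Discussion

The effective sample size of matrixNS depends jointly on the column spectrum and on the degree. The classical value (1) is its limit at degree zero. The true neighbors can supply much of the correction for column dependence, although the method never estimates $V$.

Our lower bounds concern the estimator (2), without empirical standardization. They are not information-theoretic: inside the window of Corollary 1, discarding subjects restores recovery.

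Two questions remain open. Theorem 2 does not exclude success of the AND rule when the individual neighborhoods contain false inclusions. The sharp constant is proved only for repeated blocks, although Lemma 2 does not use that structure.

## A Proofs of the main results

We use the following standard facts. Let $g,g_1,g_2,\dots$ be independent $N(0,I_k)$ vectors.

**(F1)** For weights $a_j\ge0$ and $x\ge k$, with probability at least $1-2e^{-x}$,

$$\Big\|\sum_ja_j(g_jg_j^\top-I)\Big\|\le C\big(\|a\|\sqrt x+\|a\|_\infty x\big).$$

This is Bernstein's inequality applied on a net of the sphere (Vershynin, 2018).

**(F2)** For a fixed matrix $A$, we have $\big|\|Ag\|-\|A\|_F\big|\le C\|A\|\sqrt x$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(F3)** A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $x/\sqrt k$ with probability at most $e^{-x^2/2}$. This probability equals $e^{-(1+o(1))x^2/2}$ if $x\to\infty$ and $x^2=o(k)$.

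**(F4)** Shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set (Anderson, 1955).

### A.1 The witness equations

Fix a node $a$, and write $S=\mathcal N(a)$, $s=s_a$ and $\theta=\theta^a_S$. Let $Y_b$ be column $b$ of $Y$ in (3). Write

$$Y_S=GU_{SS}^{1/2},\qquad\zeta_b=Y_b-Y_SU_{SS}^{-1}U_{Sb}\quad(b\notin S).$$

The $N\times s$ matrix $G$ is standard Gaussian, and $\zeta_a\sim N(0,\sigma_a^2I_N)$. By the Markov property, $G$, $\zeta_a$ and $(\zeta_b)_{b\notin S\cup\{a\}}$ are mutually independent.

Put $u=U_{SS}^{-1/2}z$. Assumption 1 and $\theta^\top U_{SS}\theta\le U_{aa}$ give

$$\|\theta\|\le K,\qquad s/K\le\|u\|^2\le Ks,\qquad\sigma_a^2,\ \nu_{ab}^2\in[1/K,K].\tag{9}$$

We omit the argument $s$ from the quantities in (4) and (5). For $\lambda=\ell t$ with $\ell\ge0$, define the witness $\tilde\theta\in\mathbb R^S$ and its weighted residual $r$ by

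$$r=W(Y_a-Y_S\tilde\theta),\qquad Y_S^\top r=\lambda z.$$

These are almost surely well defined because $N>s$. Introduce

$$\Gamma=\frac G{\sqrt s},\qquad y=\zeta_a+\ell Gu,\qquad v=\frac r\kappa,\qquad\xi=\sqrt s\,\{U_{SS}^{1/2}(\tilde\theta-\theta)+\ell u\}.$$

Then $y\sim N(0,\tau^2I_N)$ with $\tau=\tau_a(\ell)$, and the witness equations become

$$v=\kappa^{-1}W(y-\Gamma\xi),\qquad\Gamma^\top v=\sqrt s\,\ell u.\tag{10}$$

Decompose $\xi=\xi_\parallel u/\|u\|+\xi_\perp$ with $\xi_\perp\perp u$. Replacing $G$ by $GO$, for an orthogonal $O$ fixing $u$, preserves $y$ and $v$ and sends $\xi$ to $O^\top\xi$. Hence $\xi_\perp$ is uniform on a sphere in $u^\perp$, conditionally on $(y,v,\xi_\parallel,\|\xi_\perp\|)$.

For $b\notin S\cup\{a\}$, we have

$$\frac{Y_b^\top r}t=\ell\mu_{ab}+Z_{ab},\qquad Z_{ab}=\frac{\zeta_b^\top v}s.\tag{11}$$

Given $(G,\zeta_a)$, this $Z_{ab}$ has distribution $N(0,\nu_{ab}^2\|v\|^2/s^2)$.

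For $b\in S$, we have

$$\tilde\theta_b=\theta_b-\ell(U_{SS}^{-1}z)_b+Z_{ab},\qquad Z_{ab}=\frac{\xi_\parallel(U_{SS}^{-1}z)_b}{\|u\|\sqrt s}+\frac{\psi_b^\top\xi_\perp}{\sqrt s}.\tag{12}$$

Here $\psi_b$ is the projection of column $b$ of $U_{SS}^{-1/2}$ onto $u^\perp$, so that $\|\psi_b\|^2=\nu_{ab}^2-(U_{SS}^{-1}z)_b^2/\|u\|^2$.

All $Z_{ab}$ are affine in $\ell$. Define the largest violation

$$\Phi_a(\ell)=\max\Big\{\max_{b\notin S\cup\{a\}}\big(|\ell\mu_{ab}+Z_{ab}|-\ell\big),\ \max_{b\in S}(-z_b\tilde\theta_b)\Big\}.$$

By the optimality conditions for the lasso, $\Phi_a(\ell)<0$ implies signed recovery at $a$, and signed recovery implies $\Phi_a(\ell)\le0$ (Wainwright, 2009). In particular, it suffices that $|Z_{ab}|<M_{ab}(\ell)$ for all $b$.

### A.2 Proof of Theorem 1

**Assertion (i).** The hypothesis and (9) give $\ell\le K/(C_1\sqrt s)$ and $\varepsilon\le K/(C_1^2\sqrt s)$. Thus $\tau\le C$, and Lemma 2 applies with $A=1$ when $C_1$ is large. Its scale satisfies $R\sqrt L/s=\tau\varepsilon$, and it yields

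$$\|v\|\le CR,\qquad|\xi_\parallel|+\|\xi_\perp\|\le CR\max(1,\sqrt{L/s}).$$

For each nonneighbor, a Gaussian tail bound in (11) gives $|Z_{ab}|\le C\varepsilon$, except with probability $2p^{-5}$.

For each neighbor, (F3) gives $|\psi_b^\top\xi_\perp|\le C\|\xi_\perp\|\min(1,\sqrt{L/s})$, with the same exceptional probability. The first term of $Z_{ab}$ in (12) is at most $C|\xi_\parallel|/s$ in absolute value. So again $|Z_{ab}|\le C\varepsilon$.

Therefore $\max_b|Z_{ab}|\le C\varepsilon$ with probability at least $1-p^{-2}$, where $C$ does not depend on $C_1$. The margins are at least $\alpha\ell$ for nonneighbors and $(C_1-K)\ell$ for neighbors. Since $\ell\ge C_1\varepsilon$, both exceed $C\varepsilon$ when $C_1$ is large.

**Assertion (ii).** For real $s\in[d_{\min},d_{\max}]$, Lemma 1 and (9) give

$$\frac{D(s)}s\le\frac{s\,\varepsilon(s)^2}L\le\frac{d_{\max}\theta_{\min}^2}{C_1^4L}\le\frac1{2L}.$$

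By Lemma 1, $0\le-\,\mathrm d\log t/\mathrm d\log s\le1/L$ on this interval. Since $d_{\max}/d_{\min}\le p$, we get $1\le t(d_{\min})/t(s_a)\le e<3$ for every $a$. Thus (i) applies at every node, and a union bound completes the proof. ∎

### A.3 Proof of Theorem 2

Write $d=d_{\max}$. Append independent rows of weight zero to $Y$ as needed.

For each $a$ and $\lambda$, let $\check\theta$ be the unique solution of (2) restricted to $S=\mathcal N(a)$. No signs are prescribed. In this proof, put

$$\Delta=U_{SS}^{1/2}(\check\theta-\theta),\qquad r=W(\zeta_a-G\Delta).$$

Then $G^\top r=\lambda\check u$, where $\check u=U_{SS}^{-1/2}\check z$ and $\check z$ is a subgradient of $\|\cdot\|_1$ at $\check\theta$.

Call $\lambda$ *clean* if $\hat E_{\rm OR}(\lambda)\subset E$. At a clean penalty, the restricted and unrestricted solutions agree at every node.

**Step 1. A clean penalty dominates every residual.** Given $(G,\zeta_a)$, the vector $(Y_b^\top r)_{b\notin S\cup\{a\}}$ is Gaussian with covariance at least $\|r\|^2I/K$. Write it as the sum of an $N(0,\|r\|^2I/K)$ vector and an independent vector.

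By (F4), its maximum norm is less than $\|r\|\sqrt{L/(4K)}$ with probability at most $(1-p^{-1/4})^{p-d-1}\le e^{-\sqrt p}$. At a clean penalty this maximum norm is at most $\lambda$. A union bound shows that, with probability $1-o(1)$,

$$\|r\|\sqrt L\le C\lambda\qquad\text{for all nodes and all clean }\lambda\in\Lambda.\tag{13}$$

**Step 2. Good nodes.** Let $B$ be a large integer, depending only on $\beta$. For a level $d'\in\{s,d\}$, set

$$k=Bd',\qquad J=\{1,\dots,2k\},\qquad T_{d'}=\sum_{j>2k}w_j,\qquad F^2=\sum_{j>k}w_j^2.$$

Note that $w_{2k}\le F/\sqrt k$ and $T_s\ge T_d$.

For a node of degree at most $d'$, let $\bar g_j$ be row $j$ of the standard Gaussian matrix $(\zeta_a/\sigma_a,G)$. Let $G_J$ consist of the rows of $G$ indexed by $J$. Call the node *good at level $d'$* if

$$\|G_J\|^2\le C_0k,\qquad\Big\|\sum_{j>2k}w_j\bar g_j\bar g_j^\top-T_{d'}I\Big\|\le C_0\sqrt k\,F,\tag{14}$$

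$$\sum_jw_j^2\bar g_j\bar g_j^\top\succeq\tfrac12F^2I.\tag{15}$$

For an absolute constant $C_0\ge1$, (F1) shows that (14) fails with probability at most $4e^{-k}$.

For (15), use the smaller weights $a_j=\min(w_j^2,F^2/k)$. Their sum is at least $F^2$. Indeed, if $w_k^2\ge F^2/k$ the first $k$ terms already give $F^2$, and otherwise the terms with $j>k$ do. Hence $\|a\|_\infty\le\|a\|_1/k$. Applying (F1) with $x=ck$ shows that (15) fails with probability at most $2e^{-ck}$.

Choose $B$ so that a node fails to be good with probability at most $\beta^2/8$. Let $\mathcal I$ be the set of nonadjacent nodes in the theorem. By Markov's inequality, both of the following hold with probability at least $1-\beta/2$:

- all but $\beta p/2$ nodes are good at level $d$;
- at least half of $\mathcal I$ is good at level $s$.

At a good node, (15) gives

$$\|r\|^2\ge\tfrac12F^2(\sigma_a^2+\|\Delta\|^2).\tag{16}$$

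Splitting $G^\top r$ into the rows in $J$ and the rest, and using (14) and (16), we obtain

$$\|G^\top r+T_{d'}\Delta\|\le\|G_J\|\|r\|+C_0\sqrt k\,F(\sigma_a^2+\|\Delta\|^2)^{1/2}\le C\sqrt{d'}\,\|r\|.\tag{17}$$

**Step 3. Counting discoveries.** Consider a clean $\lambda\in\Lambda$ and a node that is good at level $d$. We have $-\check u^\top\Delta=\check z^\top(\theta-\check\theta)\le\|\theta\|_1$. Thus (13) and (17) give

$$\lambda\|\check u\|^2=\check u^\top G^\top r\le T_d\|\theta\|_1+C\lambda\sqrt{d/L}\,\|\check u\|.$$

Since $|\widehat{\mathcal N}(a)|\le\|\check z\|^2\le K\|\check u\|^2$, it follows that

$$|\widehat{\mathcal N}(a)|\le C\,T_d\|\theta^a\|_1/\lambda+Cd/L.\tag{18}$$

**Step 4. A lower bound on clean penalties.** From now on, $k,J,F$ and $T=T_s$ refer to level $s$. Applying (13) and (16) at a good node of $\mathcal I$ gives

$$\lambda\ge cF\sqrt L.\tag{19}$$

Suppose first that $T\le2C_0\sqrt k\,F$. Then $T_d/\lambda\le C\sqrt{s/L}$. Since $\|\theta^a\|_1\le K\sqrt d$, the right side of (18) is at most $Cd/\sqrt L$. Summing over nodes proves the theorem in this case.

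Now suppose that $T>2C_0\sqrt k\,F$. Then $w_{2k}\le T/(2s)$, so

$$\sum_{j>2k}\frac{w_j}{w_j+T/(2s)}\ge s.$$

Hence $\kappa(s)\ge T/(2s)$. With $\bar w_j=\min(w_j,T/s)$, this gives $h_j(s)\le2s\bar w_j/T$, and therefore

$$T\varepsilon(s)\le2\sqrt L\,\big(\|\bar w_J\|+F+\bar w_1\sqrt L\big).\tag{20}$$

Take $a\in\mathcal I$ satisfying (14). The weighted Gram matrix of the rows of $G$ outside $J$ is at least $TI/2$. Let $\Delta^\circ$ be the value of $\Delta$ for the restricted lasso computed from those rows alone, with the same weights and penalty.

Subtract the two optimality conditions and take the inner product with $\Delta-\Delta^\circ$. Monotonicity of the subdifferential yields

$$\tfrac12T\|\Delta-\Delta^\circ\|^2\le r_J^\top G_J(\Delta-\Delta^\circ).$$

Put $y^\circ=(\zeta_a)_J-G_J\Delta^\circ$, so that $y^\circ=W_{JJ}^{-1}r_J+G_J(\Delta-\Delta^\circ)$. Then

$$\|\operatorname{diag}(\bar w_J)\,y^\circ\|\le\|r_J\|+\frac Ts\cdot\frac{2\|G_J\|^2}T\|r_J\|\le C\|r\|.\tag{21}$$

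Condition on all rows of $Y$ outside $J$ and all columns outside $\mathcal I$. This determines $G$, $\Delta^\circ$ and the event (14) for every $a\in\mathcal I$. The vectors $(\zeta_a)_J$, $a\in\mathcal I$, remain independent $N(0,\sigma_a^2I)$ vectors, because these nodes are pairwise nonadjacent.

For each such node satisfying (14), we claim that

$$\|\operatorname{diag}(\bar w_J)\,y^\circ\|\ge c\big(\|\bar w_J\|+\bar w_1\sqrt L\big)\tag{22}$$

with conditional probability at least $p^{-\gamma/2}/12$. By (F4), we may take $y^\circ$ to be centered. Then $|y_1^\circ|\ge c\sqrt L$ has probability at least $p^{-\gamma/2}$ for small $c$. Independently, $\sum_{2\le j\le 2k}\bar w_j^2(y^\circ_j)^2$ is at least half its mean with probability at least $1/12$, by the Paley–Zygmund inequality. This proves the claim.

When at least half of $\mathcal I$ satisfies (14), the conditional probability that some $\lambda\in\Lambda$ has no such node satisfying (22) is at most $p^K\exp(-p^{\gamma/2}/24)$. Outside this event, (13) and (19)–(22) show that every clean $\lambda\in\Lambda$ satisfies

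$$\lambda\ge cT_s\varepsilon(s)\ge cT_d\varepsilon(s).$$

Insert this in (18), sum over the good nodes, and use $\sum_a\|\theta^a\|_1=2|E|\bar\theta$. The remaining nodes contribute at most $\beta pd/2$ edges. ∎

### A.4 Proof of Theorem 3

**Order of $m^*$.** Taking $\ell=1/(2K^2\sqrt d)$ makes every margin at least $c/\sqrt d$, so $m^*\le CdL$.

Conversely, suppose (6) holds. Summing the margins over $b\in S$ gives $\|\theta\|_1\ge\ell\|u\|^2$, so $\ell\le K^2/\sqrt d$ by (9). A pair from different blocks then forces $m\ge cdL$.

**Size of the noise.** Write $m=m(d)$. Suppose that $m\ge cdL$ and that $\ell\in[0,2K^2/\sqrt d]$ is deterministic. Then $\tau\asymp1$. Since $L/d=o(d^{-1/2})$, we have $\varepsilon\le C/\sqrt d$, and Lemma 2 applies with $\omega\to0$.

With probability tending to one, uniformly over nodes,

$$\frac{\sqrt L}d\|v\|=\tau\sqrt{\frac Lm}+o(d^{-1/2}),\qquad
\frac{\sqrt L}d\|\xi_\perp\|=\tau\sqrt{\frac Lm}+o(d^{-1/2}),\qquad|\xi_\parallel|=o(\sqrt{d/L}).\tag{23}$$

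Also, $\|\psi_b\|^2=\nu_{ab}^2-O(1/d)$.

**Assertion (i).** Choose $\ell$ satisfying (6) at sample size $(1+\delta/2)m^*$. There are at most $p^{1+o(1)}$ pairs with $\chi_{ab}=1$ and at most $p^2$ with $\chi_{ab}=2$.

Use (23), the Gaussian tail bound in (11), and (F3) in (12). For every fixed $c_1>0$, a union bound shows that, with probability tending to one,

$$|Z_{ab}|\le(1+c_1)\nu_{ab}\tau_a\sqrt{2\chi_{ab}L/m}+o(d^{-1/2})\qquad\text{for all }a\ne b.$$

For small $c_1$, the right side is less than $M_{ab}(\ell)$. This proves (i).

**Assertion (ii).** By passing to subsequences, assume that $m/m^*$ converges. If the limit is zero, then $\bar\theta/\varepsilon(d)\to0$. Theorem 2, with one node from each block and arbitrarily small $\beta$, gives the conclusion.

Assume therefore that the limit lies in $(0,1)$. Then $D=d^2/m\asymp d/L\gg L$. Put $\bar\ell=2K^2/\sqrt d$ and $\Phi=\max_a\Phi_a$.

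We first show that there is $c_2>0$ such that, for every deterministic sequence $\ell\in[0,\bar\ell]$,

$$\mathbb P\big(\Phi(\ell)\ge c_2/\sqrt d\big)\to1.\tag{24}$$

Condition (6) fails at sample size $(m+m^*)/2$. Hence some pair satisfies

$$M_{ab}(\ell)\le(1-2c_3)\,\nu_{ab}\tau_a\sqrt{2\chi_{ab}L/m},$$

where $c_3\in(0,1/4)$ does not depend on $\ell$. It suffices to find a copy of this pair whose noise exceeds $(1-c_3)\nu_{ab}\tau_a\sqrt{2\chi_{ab}L/m}$ in the direction that violates its constraint.

*Case $\chi_{ab}=1$.* The $p^{1-o(1)}$ blocks give independent copies of the pair. By (11), (12), (23) and (F3), each has such a deviation with probability at least $p^{-(1-c_3)^2+o(1)}$. So one of them does, with probability tending to one.

*Case $\chi_{ab}=2$.* Take the copies $a_i$ of $a$ in the first half of the blocks and the copies $b_j$ of $b$ in the second half. Let $v_i,y_i$ be the vectors associated with $a_i$, and put $H=\operatorname{diag}(h_1,\dots,h_N)$.

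The $y_i$ are independent. With probability tending to one, for all $i\ne i'$,

$$|\langle Hy_i,Hy_{i'}\rangle|\le C\sqrt L\,\|Hy_i\|=o(D).$$

By Lemma 2, the $v_i$ therefore have squared norms $(1+o(1))\tau_a^2D$ and pairwise inner products $o(D)$.

Given the first half of the blocks, the variables $Z_{a_ib_j}=Y_{b_j}^\top v_i/d$ form a centered Gaussian family of size $p^{2-o(1)}$. Their variances are $(1+o(1))\nu_{ab}^2\tau_a^2/m$, and their pairwise correlations are uniformly $o(1)$. Slepian's comparison with an equicorrelated family shows that their maximum is at least $(1-o_P(1))\nu_{ab}\tau_a\sqrt{4L/m}$. This proves (24).

It remains to make (24) uniform in $\ell$. With probability tending to one, all $|Z_{ab}|$ are at most $C/\sqrt d$ at $\ell=0$ and at $\ell=\bar\ell$. Since they are affine in $\ell$, the function $\Phi$ is $C$-Lipschitz on $[0,\bar\ell]$. Applying (24) on a net with a bounded number of points shows that $\Phi>0$ throughout this interval.

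For larger $\ell$, note that $z^\top\tilde\theta$ decreases in $\lambda$, with derivative $-z^\top(Y_S^\top WY_S)^{-1}z$. At $\bar\ell$, (9) and (23) give

$$z^\top\tilde\theta=\|\theta\|_1-\bar\ell\|u\|^2+\|u\|\xi_\parallel/\sqrt d\le-K\sqrt d+o(\sqrt d)<0.$$

Thus signed recovery also fails for all $\ell\ge\bar\ell$. ∎

### A.5 Proofs of Corollaries 1 and 2

Let $1\le s\le d$. Under (7), the $h_j(s)$ take a value $h$ with multiplicity $n$ and a value $h'$ with multiplicity $n(q-1)$. They satisfy

$$nh+n(q-1)h'=s,\qquad\frac h{1-h}=\frac{1-\phi+\phi q}{1-\phi}\cdot\frac{h'}{1-h'}.$$

Since $h'\le s/\{n(q-1)\}\to0$,

$$\frac sn=h+(1+o(1))\frac{1-\phi}\phi\cdot\frac h{1-h},\qquad
0\le\frac1{m(s)}-\frac{nh^2}{s^2}\le\frac1{n(q-1)}.\tag{25}$$

There are three regimes.

- If $n/s\to0$, then $h\to1$ and $nh^2/s^2\sim n/s^2$.
- If $n/s\to\infty$, then $h\sim\phi s/n$ and $nh^2/s^2\sim\phi^2/n$.
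- If $n\asymp s$, then $h\asymp1$ and $m(s)=O(s)$.

**Corollary 1.** Take $s=d$. The last bound in (25) is $o(1/m^*)$, while $n_-\asymp d/L$ and $n_+\asymp dL$. Every subsequence has a further subsequence in one of the three regimes. Parts (i) and (ii) now follow from Theorem 3. In part (iii) we have $m(d)/m^*\to0$, so $\bar\theta/\varepsilon(d)\to0$ and Theorem 2 applies.

**Corollary 2(i).** The first statement is Corollary 1(i), because $n_-\to\infty$. For the second, take $s=d_{\max}=O(1)$. With $n=1$, (25) gives $h\asymp1$, so $\varepsilon(s)\ge cL$. Apply Theorem 2, using $|E|\ge p/2$ and $\bar\theta\le K$.

**Corollary 2(ii).** By (25), $\varepsilon(1)\asymp\sqrt{L/n}\to0$ and $\varepsilon(d)=o(d^{-1/2})$. Thus Theorem 1(i) applies at every node. On the other hand, $|E|\asymp pd$ and $\bar\theta\asymp d^{-1/2}$, so

$$\bar\theta/\varepsilon(1)\asymp\sqrt{n/(dL)}\to0.$$

Apply Theorem 2 with $s=1$. ∎

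## B Supporting lemmas

### B.1 Lemma 1

**Lemma 1.** *The functions $m(s)$ and $s\,\varepsilon(s)$ are nondecreasing, and $\varepsilon(s)$ is nonincreasing. Moreover,*

$$m(0+)=m_0,\qquad m(N-)=N,\qquad \lim_{s\to0}\frac{h_1(s)}s=\frac{\|V\|}{n\operatorname{tr}V},\qquad\frac{\mathrm d\log t}{\mathrm d\log s}=-\frac D{s-D}.$$

*Proof.* Differentiate with respect to $x=-\log\kappa$. We have $\mathrm dh_j/\mathrm dx=h_j(1-h_j)$ and $\mathrm ds/\mathrm dx=s-D$. This gives the formula for $t$. It also shows that $s\varepsilon=\sqrt{DL}+h_1L$ is nondecreasing. Next,

$$\frac{\mathrm d\log m}{\mathrm dx}=2\Big(\frac{\sum_jh_j^3}D-\frac Ds\Big)\ge0,\qquad\frac{\mathrm d\log(h_1/s)}{\mathrm dx}=\frac Ds-h_1\le0,$$

where the first inequality is Cauchy–Schwarz. Finally, $h_j/s\to w_j/\sum_iw_i$ as $s\to0$, and $h_j\to1$ as $s\to N$. ∎

### B.2 Lemma 2

**Lemma 2.** *Use the notation of Section A.1, and put*

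$$H=\operatorname{diag}(h_1,\dots,h_N),\qquad R=\tau(\sqrt D+h_1\sqrt L),\qquad\omega=L^{-1/4}+\varepsilon.$$

*For every $A\ge1$ there are $c,C>0$, depending only on $A$, with the following property. If $\varepsilon\le A/\sqrt s$ and $\omega\le c$, then for each fixed $\ell\ge0$, with probability at least $1-Cp^{-5}$,*

$$\big|\|Hy\|-\tau\sqrt D\big|\le C\tau h_1\sqrt L,\qquad\|v-Hy\|\le C\omega R,$$

$$|\xi_\parallel|+\big|\|\xi_\perp\|-\|Hy\|\big|\le CR\big(\omega+\sqrt{L/s}\big).$$

*Proof.* We intersect a bounded number of events, each of probability at least $1-2p^{-5}$. The first assertion is (F2), and it implies $\|Hy\|\le CR$. By rotational invariance, assume that $u$ points along the first coordinate vector $e_1$.

**Splitting the weights.** The hypothesis gives $D\le A^2s/L$ and $h_1\le A\sqrt s/L$. Put $\eta=L^{-1/4}$. Use the subscript $+$ for rows with $h_j>\eta$ and the subscript $-$ for the others.

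The number $k$ of rows of the first kind satisfies $k\le D/\eta^2\le A^2\eta^2s$. If $k\ge1$, then $h_1>\eta$, so $L\le A^2\eta^2s$. Hence

$$\sqrt{(k+L)/s}\le C\eta\qquad\text{whenever }k\ge1.\tag{26}$$

Let $\tilde W=W_-/\kappa$. Its diagonal entries are $\tilde w_j=h_j/(1-h_j)\le2h_j$. Therefore

$$|\operatorname{tr}\tilde W-s|\le\sum_{h_j>\eta}h_j+2D\le\frac{3D}\eta,\qquad\|\tilde Wy_--H_-y_-\|\le C\eta R.\tag{27}$$

Define

$$Q=\Gamma_-^\top\tilde W\Gamma_-,\qquad f=\Gamma_-^\top\tilde Wy_--\sqrt s\,\ell u.$$

Since $W/\kappa=H(I-H)^{-1}$, the equations (10) are equivalent to

$$Q\xi=\Gamma_+^\top v_++f,\qquad
v_+=H_+y_++H_+(v_+-\Gamma_+\xi),\qquad
v_-=\tilde W(y_--\Gamma_-\xi).\tag{28}$$

**Probabilistic bounds for the small weights.** Put $x=s+5L$. Since $\|\tilde w\|\le2\sqrt D$ and $\|\tilde w\|_\infty\le2\min(\eta,h_1)$,

$$\frac{\|\tilde w\|\sqrt x+\|\tilde w\|_\infty x}s\le C\Big(\sqrt{D/s}+\eta+\varepsilon\Big)\le C\omega.$$

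Apply (F1) with the weights $\tilde w_j$, and again with the weights $\tilde w_j^2$. Together with (27), this gives

$$\|Q-I\|\le C\omega,\qquad\|\tilde W\Gamma_-\|\le C\,\frac{\|\tilde w\|+\|\tilde w\|_\infty\sqrt x}{\sqrt s}\le C\omega\sqrt{s/x}.\tag{29}$$

Next consider $f$. We have $\mathbb E\,G_{j1}y_j=\ell\|u\|\le\tau$. Applying (F1) in dimension two and using (27),

$$|f_1|\le\frac{C\tau}{\sqrt s}\Big(\frac D\eta+\sqrt{DL}+h_1L\Big)\le CR\big(\eta+\sqrt{L/s}\big).\tag{30}$$

Given $y$, the other $s-1$ coordinates of $f$ are independent $N(0,\|\tilde Wy_-\|^2/s)$ variables. By (F2), (27) and (30),

$$\big|\|f\|-\|H_-y_-\|\big|\le CR\big(\eta+\sqrt{L/s}\big).\tag{31}$$

**Probabilistic bounds for the large weights.** Suppose $k\ge1$. The matrix $\Gamma_+$ is independent of $f$. By (F1), (F2) and (26),

$$\|\Gamma_+\Gamma_+^\top-I_k\|\le C\eta,\qquad\|\Gamma_+f\|\le C\eta\|f\|,\qquad\|\Gamma_+e_1\|\le C\eta.\tag{32}$$

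Also, $\|f\|\le CR$ by (26) and (31).

**Solving the equations.** For $k\ge1$, the first equation of (28), with (29) and (32), gives

$$\|\Gamma_+\xi-v_+\|\le C\omega(\|v_+\|+R).$$

Insert this in the second equation of (28). For small $\omega$ we obtain $\|v_+\|\le CR$, and then

$$\|v_+-H_+y_+\|\le C\omega R.\tag{33}$$

If $k=0$, all terms with subscript $+$ are absent. In either case, (28), (29) and (32) imply

$$\|\xi\|=(1+O(\omega))\big(\|v_+\|^2+\|f\|^2\big)^{1/2},\qquad|\xi_\parallel|\le|f_1|+C\omega(\|v_+\|+\|f\|).$$

Combining these with (30), (31) and (33) proves the assertion about $\xi$. In particular, $\|\xi\|\le CR\sqrt{x/s}$.

Finally, the third equation of (28), with (27) and (29), gives $\|v_--H_-y_-\|\le C\omega R$. Together with (33), this proves the assertion about $v$. ∎
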